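# Dynamic Submodular Maximization with O(log min{k, log n}) Queries per Update

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone submodular function under a cardinality constraint $k$ while elements are inserted and deleted. Known algorithms that maintain a $(\frac12-\epsilon)$-approximation use either $\mathrm{polylog}(n)$ or $O(k\log^2k)$ oracle queries per update for fixed $\epsilon$, where $n$ is the maximum size of the ground set. We give an algorithm with the same ratio whose expected amortized query complexity is $\epsilon^{-O(1)}\log\min\{k,\log n\}$. For fixed $\epsilon$ this is $O(\log k)$, independently of $n$, and it is never more than $O(\log\log n)$. Both earlier bounds are thus improved exponentially. The approximation guarantee holds with certainty after every update.

## 1 Introduction

In submodular maximization under a cardinality constraint, the input is a ground set $V$, a monotone submodular function $f$ and an integer $k$. The task is to choose at most $k$ elements of maximum value. In the dynamic version, $V$ changes by insertions and deletions, and a solution is required after each change. As usual for this problem, update time is measured in queries to $f$. Our main result is the following.

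**Theorem 1** *For every $0<\epsilon<\frac12$ there is a randomized dynamic algorithm that always maintains a $(\frac12-\epsilon)$-approximate solution for monotone submodular maximization under a cardinality constraint $k$. On any fixed sequence of $z$ updates starting from the empty set, its expected number of queries is at most*
$$z\cdot\epsilon^{-O(1)}\cdot\log\bigl(2+\min\{k,\log n\}\bigr),$$
*where $n$ is the maximum size of $V$. The algorithm needs no advance knowledge of $n$, $z$ or the range of $f$.*

The closest results, all with ratio $\frac12-\epsilon$ against an oblivious adversary, are these.

| Work | Queries per update |
|---|---|
| Monemizadeh [Mon20] | $O(k^2\epsilon^{-3}\log^5n)$ |
| Lattanzi et al. [LMN+20], revised version | $O(\epsilon^{-11}\log^6k\log^2n)$ |
| Banihashem et al. [BBG+23] | $\mathrm{poly}(\log n,\log k,1/\epsilon)$ |
| Banihashem et al. [BBG+24] | $O(k\epsilon^{-1}\log^2k)$ |
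| Theorem 1 | $\epsilon^{-O(1)}\min\{\log k,\log\log n\}$ |

For fixed $\epsilon$, Theorem 1 is at least as fast as the classical $O(\epsilon^{-1}\log k)$ algorithm of [BMKK14], which allows no deletions. The constant $\frac12$ is best possible: Chen and Peng [CP22] show that ratio $\frac12+\epsilon$ requires $n^{\tilde\Omega(\epsilon)}/k^3$ amortized queries once $k$ exceeds a constant depending on $\epsilon$.

Our bound is amortized and does not count bookkeeping between queries. Its polynomial in $1/\epsilon$ is much larger than those in the table. We do not prove that its dependence on $k$ and $n$ is optimal.

**Overview of Proof of Theorem 1.** Fix a guess of the optimum and the corresponding threshold on marginal gains. We build the solution in $O(\log n)$ levels whose sampling rates increase geometrically. In earlier leveled structures an update may be charged at every level. Here an element is charged at a constant number of levels on average.

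A new element finds by binary search the last level at which its gain is above the threshold. We call this level its *anchor*, and we sample the element only there. Deletions may later raise its gain. It is then sampled at the next few levels, and if these do not suffice it is evicted and anchored again.

The main difficulty is that this process could feed itself: sampling changes the solution, changes force elements to move, and moved elements are sampled again. Two observations show that it dies out. First, the elements with a common anchor were all covered by earlier versions of the solution, so submodularity limits how many of them can survive further sampling. Second, consider a constant number of consecutive levels. Either two adjacent ones carry so little value that we can freeze a copy of them and ignore deletions from it, or the values grow geometrically and the last levels pay for the evictions.

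Finally, running all guesses of the optimum would cost a factor $\log k$. We instead label each element with a scale of values at which it matters. An element is labeled $O(1)$ times on average, and each label sends it to a constant number of guesses.

### 1.1 Preliminaries

Write $\Delta_f(e|A)=f(A\cup\{e\})-f(A)$ for the *gain* of $e$ on $A$. The function $f$ is monotone and submodular if gains are nonnegative and do not increase when $A$ grows. Without loss of generality $f(\emptyset)=0$.

Let $OPT(U)=\max\{f(S):S\subseteq U,\ |S|\le k\}$. This quantity is subadditive in $U$, and for every set $C$,
$$\Delta_f(e|C)\le\theta\ \text{ for all } e\in U\quad\Longrightarrow\quad OPT(U)\le f(C)+k\theta.\tag{1}$$
We assume that $\epsilon$ is below a small absolute constant and prove the ratio $\frac12-30\epsilon$. Rescaling $\epsilon$ then gives Theorem 1.

**Dynamic model.** An element is *live* from its insertion until its deletion. A reinserted element is treated as a new copy. We write $OPT_t$ for the optimum of the live elements after update $t$. A query may contain any elements inserted so far, including deleted ones. Such queries are also used in [BBG+23] and are allowed in the lower bound of [CP22]. The output must consist of live elements.

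**Oblivious adversarial model.** The update sequence is fixed before the algorithm runs. In particular, all deletion times and all values $OPT_t$ are constants.

**Phases.** We split the sequence into phases. A phase that starts with $n_0$ live elements inserts them into a fresh structure and then handles $\max\{n_0,2\}$ updates. This at most triples the number of updates.

It therefore suffices to handle at most $N$ updates, where $N=2\max\{n_0,2\}$ is known. If $k\ge N$ we output all live elements, so assume $k<N$. Put $\lambda=\log(2+\min\{k,\log N\})$.

### 1.2 Basic primitives

Our basic primitive is a *sampler*. It works with a monotone submodular function $g$ and parameters $0<\sigma\le\frac12$, $\rho\ge\sigma$, $p>0$ and $H=p/(64\ln N)$.

A sampler adds *picks* to a collection $X$ that it shares with other samplers. A pick is an element together with a weight of at least $1$. An element may be picked more than once, and $g$ is evaluated on the underlying elements.

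The caller offers live elements that the sampler does not currently hold. An offered element either *waits* or becomes a *member*.

---

**Offer**

**Input:** An element $e$ with gain $x=\Delta_g(e|X)\ge1$.

1. If $1/\sigma\le x<H$, make $e$ a member of the open *pool*, and with probability $1/(x\rho)$ pick it with weight $x$. A pool closes when it has received $\lceil p\rho\rceil$ members. The next such element opens a new pool.
2. Otherwise let $M$ be the largest power of two that is at most $\max\{1,x/2\}$, and put $e$ on waiting list $M$. An element of this list is *old* if weight at least $M/4$ has been added to $X$ since it joined. If the list now has $\lceil M\rho\rceil$ elements, do one of the following.
   - If it contains an old element, remove one and *return* it to the caller.
   - Otherwise move all its elements into a new *group* of members, and pick one of them uniformly at random, with weight $M$.

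---

A group is *broken* if its pick has been removed from $X$. A closed pool is broken if its picks in $X$ weigh less than $p/4$. A broken group or pool is dissolved at once, and its remaining members are *released*.

Deleted elements leave the sampler. The caller may also remove elements or empty the sampler. None of these actions removes a pick from $X$.

Our use of samplers satisfies three conditions:

- The collection $X$ only grows while an element waits.
- A pick of an undissolved group or pool is removed only after its element has been deleted.
- Every pick in $X$ comes from a sampler that measures gains on $X$ or on a subset of $X$.

**Lemma 2** *A sampler has the following properties.*

*(a) If an element offered with gain $x$ is picked with weight $w$, its gain at that moment is less than $4w$ and at least $\max\{w,\min\{x,2\}\}$.*

*(b) Let $w$ be the weight of the sampler's picks in $X$. The sampler has at most $8(w+p)\rho/\sigma$ members, and at most $8(w+p)\rho$ members that are not picks. If all waiting elements were offered with gain at most $x$, at most $2x\rho$ elements wait.*

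*(c) Up to any bounded stopping time, the expected number of releases is at most $\frac34$ of the expected number of memberships created. The expected picked weight, multiplied by $\rho$, is at most the expected number of memberships created.*

**Proof:** (a) In a pool the gain equals the weight. In a group the gain is at most $x<4M$. Hence every new pick of weight $w$, from any sampler, raises $g(X)$ by less than $4w$.

The pick of a group is not old. If $M\le4$, nothing was added while it waited, so its gain is still $x\ge M$. If $M\ge8$, its gain has dropped by less than $M$ from $x\ge2M$.

(b) A group has at most $\lceil M\rho\rceil\le M\rho/\sigma$ members, and fewer than $M\rho$ besides its pick. Pools occur only if $p\rho\ge H\sigma>1$, so a pool has at most $2p\rho$ members. Every closed, undissolved pool has picks of weight at least $p/4$, and there is at most one open pool. Between offers, list $M$ has fewer than $M\rho$ elements. Summing gives the three bounds.

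(c) The members of a group and their deletion times are fixed before its pick is drawn. Only members that outlive the pick can be released, and in expectation these are fewer than half of the group.

For a pool, fix a time $t\le N$ and consider the members it receives whose deletion time exceeds $t$. Let $c$ be their number so far, and let $y$ be the weight picked from them. Each contributes at most $H$ to $y$, with conditional mean $1/\rho$. Since $2^{-s}\le1-s/2$ on $[0,1]$, the quantity $2^{-y/H}e^{c/(2\rho H)}$ is a supermartingale. Hence the probability that $c\ge p\rho/2$ and $y<p/4$ when the pool closes is at most
$$e^{-(1-\ln2)p/(4H)}\le N^{-4}.$$
With probability at least $1-N^{-3}$ this happens for no $t$. In that case the pool releases at most half of the members it received. It never releases more than $N$ elements, so the exceptional case adds at most $N^{-2}\le\frac1{16}$ expected releases per pool.

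Finally, a group of weight $M$ creates at least $M\rho$ memberships, and each pool membership contributes expected weight $1/\rho$. $\square$

### 1.3 Related work

The offline greedy algorithm achieves ratio $1-1/e$ [NWF78]. Recent dynamic results give polylogarithmic update time for matroid constraints [BGH+26], and a constant number of changes to the solution per update for cardinality constraints [DFL+26].

Several of our ingredients come from earlier work.

- The threshold $OPT/(2k)$ and geometric guessing are from [BMKK14].
- Leveled sampling for this problem is from [Mon20, LMN+20]. Bucketing by gain and removing deleted elements lazily are from [LMN+20, BBG+23]. Binary search over levels appears in [BBG+24].
- The fact that a random representative outlives half of its group in expectation is central to dynamic maximal matching [BGS15, Sol16].
- Our anchors resemble refinement sampling [GKK10] and the density levels of [GKKP17].
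- Accepting a small error to avoid a sorting-like cost is in the spirit of the soft heap [Cha00].
- Using a constant-factor estimate to limit the number of guesses is known in the absence of deletions; see [Kuh21].

## 2 Dynamic algorithm for a given guess of the optimum

This section proves the following statement.

**Theorem 3** *Fix $\gamma>0$. There is a data structure to which live elements can be added, each at most once and at possibly adaptive times, and which is informed of deletions. It maintains at most $k$ live elements. Their value is at least $(\frac12-29\epsilon)\gamma$ whenever the live added elements have optimum at least $\gamma$. If $Z$ elements are added, it makes at most $\epsilon^{-O(1)}\lambda\,\mathbf E[Z]$ queries in expectation.*

We work with the monotone submodular function $g=\min\{2kf/\gamma,\,2k\}$ and write $\Delta=\Delta_g$. Elements with $g(\{e\})<1$ are ignored. Set
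$$b=\epsilon^{-15},\qquad K=b^{3/2},\qquad h=\lceil6\epsilon^{-1}\ln b\rceil+2,\qquad r=4h,\qquad\sigma=\frac{\epsilon}{100r}.$$
Let $L$ be the least positive multiple of $2h$ with $\sigma b^L\ge N$. Put $p=k/L$ and $\rho_j=\sigma b^{L-j}$.

### 2.1 Data structure

**Levels.** Level $j\in\{1,\dots,L\}$ stores picks $S_j$ of total weight $w(S_j)$. Let $X_j=S_1\cup\dots\cup S_j$ and $X_0=\emptyset$. A pick whose element has been deleted is a *ghost*, and $S_j^\circ$ denotes $S_j$ without its ghosts. Picks are removed only by the procedure Clean of Section 2.3. A cleaning at level $j$ changes only the sets $S_i$ with $i\ge j$.

The levels are divided into *windows* of $2h$ consecutive levels. Let $\mathrm{end}(a)$ be the last level of the window following that of $a$, or $L$ if $a$ is in the last window. Thus $\mathrm{end}(a)-a<r$.

**Samplers and families.** For $1\le a\le j\le\mathrm{end}(a)$ there is a sampler $(a,j)$. It has parameter $\rho_j$, measures gains on $X_j$, and puts its picks into $S_j$. Each level has at most $r$ samplers.

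The members of sampler $(a,a)$ form the *family* $F_a$, and its waiting elements are said to *wait at level $a$*. Elements may also wait at level $0$, which has no sampler. Every live added element that is not ignored is in one family, waits at one level, or is in a *queue*.

We keep nested sets
$$F_a=D_{a,a}\supseteq D_{a,a+1}\supseteq\dots\supseteq D_{a,\mathrm{end}(a)}.$$
An element that leaves $F_a$ leaves all these sets and all samplers $(a,j)$. Members released by sampler $(a,a)$ go to the queue.

For $1\le a<L$ we also keep a number $u_a$, initially $p$, and a set $G_a\supseteq X_{a+1}$, initially empty. Every pick made at a level at most $a+1$ is also added to $G_a$.

**Mass and churn.** Let $v_j$ be the value of $g(X_j)-g(X_{j-1})$ recorded in the last cleaning at a level at most $j$, initially $0$. The *mass* of level $j$ is
$$W_j=p+w(S_j)+v_j.$$
Set $W_{L+1}=k$ and
$$T_j=\sum_{i=\max\{1,j-r\}}^{j}W_i+\sum_{i=j+1}^{L+1}2^{j-i}W_i.$$
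A pick of level $j$ is *recent* if it was made after the end of the last cleaning at a level at most $j$. The *churn* of level $j$ is
$$c_j=(\text{weight of the recent picks of level }j)+g(X_j)-g(X_{j-1}\cup S_j^\circ).$$
Level $j$ is *due* if $c_j>\sigma T_j$.

**Pins.** In every window except the first, the 4th, 6th, …, $2h$-th levels are *candidates*. A *pin* at a candidate $i$ is a frozen copy of $X_i$. A window has at most one pin. For a candidate $i$, let $U_i$ be the sum of $W_l$ over the levels $l\le i-2$ in the window of $i$ or in the preceding window.

### 2.2 Insertion

An added element enters the queue. After every addition or deletion we repeat the following until the queue is empty and no level is due. If some level $j$ is due, call Clean$(j)$. Otherwise take an element from the queue and call Place.

---

**Place**

**Input:** An element $e$.

1. By binary search, find the largest $a\in\{0,\dots,L\}$ with $\Delta(e|X_a)\ge1$.
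2. If $a=0$, let $e$ wait at level $0$ and stop. Otherwise offer $e$ to sampler $(a,a)$.
3. If the sampler returns an element $e'$, scan $a,a-1,\dots$ for the largest $a'\le a$ with $\Delta(e'|X_{a'})\ge1$. Go to Step 2 with $(e,a)=(e',a')$.

---

### 2.3 Deletion

A deleted element leaves its family or waiting list, and its picks become ghosts. Ghosts are removed by the following procedure.

---

**Clean**

**Input:** A due level $j$.

1. Remove the ghosts from $S_j$, and dissolve the groups and pools that break.
2. *(Reset.)*
   - Move the families $F_i$ with $i>j$, and all elements waiting at levels at least $j-1$, to the queue.
   - Empty $S_i$ and all samplers of level $i$, for every $i>j$. Empty the waiting lists of all samplers of level $j$.
   - For $j<i<L$, set $G_i=X_j$ and $u_i=p$.
   - Discard all pins at levels at least $j+2$.
3. *(Expire.)* For each $a\in\{j-1,j\}$ with $1\le a<L$, set $u_a=p+w(S_a)$. If $g(G_a)-g(X_{a+1})>Ku_a$, move $F_a$ to the queue, empty all samplers $(a,i)$, and set $G_a=X_{a+1}$.
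4. *(Refill.)* For $i=j,\dots,L$ in this order, and for each $a\le j$ with $a<i\le\mathrm{end}(a)$, set $D_{a,i}=D_{a,i-1}$. While some $e\in D_{a,i}$ is neither a member of sampler $(a,i)$ nor waiting in it:
   - if $\Delta(e|X_i)<1+\epsilon$, remove $e$ from $D_{a,i}$;
   - otherwise offer $e$ to sampler $(a,i)$.
5. Record $v_i$ for all $i\ge j$.
6. *(Pin.)* In each window without a pin, put a pin at the first candidate $i\ge j$ with $W_{i-1}+W_i\le\epsilon U_i$, if there is one.
7. *(Evict.)* For each $a$ outside the last window with $a\le j\le\mathrm{end}(a)$, consider every $e\in D_{a,\mathrm{end}(a)}$. Move $e$ to the queue, unless the window of $\mathrm{end}(a)$ has a pin on which $e$ has gain less than $1+\epsilon$.

---

The following invariants hold outside cleanings.

- **(I1)** An element waiting at level $a<L$ has gain less than $1$ on $X_{a+1}$. An element of $F_a$, for $a<L$, has gain less than $1$ on $G_a$.
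- **(I2)** For $a<i\le\mathrm{end}(a)$, each element of $F_a\setminus D_{a,i}$ has gain less than $1+\epsilon$ on $X_i$. Each element of $D_{a,i}$ is a member of sampler $(a,i)$ or waits in it.
- **(I3)** If $a$ is outside the last window, each element of $D_{a,\mathrm{end}(a)}$ has gain less than $1+\epsilon$ on an existing pin.
- **(I4)** $u_a\le W_a$.

For (I1), waiting elements are queued whenever $X_{a+1}$ may shrink, and $G_a$ shrinks only when $F_a$ is emptied. For (I2), new members of $F_a$ have gain less than $1$ on $X_{a+1}$, and a cleaning at a level at most $i$ either empties $F_a$ or recomputes $D_{a,i}$. For (I3), a cleaning that discards the pin or refills $D_{a,\mathrm{end}(a)}$ either empties $F_a$ or runs Step 7 for it. For (I4), $u_a$ is reset whenever $S_a$ may shrink.

### 2.4 Approximation guarantee

**Lemma 4** *(a) The mass $W_j$ decreases only in cleanings at levels at most $j$. Except during Steps 1–4 of a cleaning, $g(X_j)-g(X_{j-1})\le4W_j$.*

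*(b) Outside cleanings, every set $Q$ of current picks that are not recent satisfies $g(Q)\ge w(Q)$.*

*(c) If no level is due, then $\sum_{j=1}^{L+1}W_j\le7k$ and $\sum_jc_j\le\epsilon k$.*

**Proof:** (a) Between such cleanings, $S_j$ and $X_{j-1}$ only grow. Growth of $X_{j-1}$ does not increase $g(X_j)-g(X_{j-1})$. A new pick of weight $w$ in $S_j$ increases it by less than $4w$.

(b) Order $Q$ by level, and within a level by time. A pick of level $i$ that is not recent was made before or during the last cleaning at a level at most $i$. That cleaning emptied all levels after $i$, and Step 4 fills levels in increasing order. So each pick of $Q$ was made when all its predecessors were present. Lemma 2(a) and submodularity give the claim.

(c) Let $t_j$ be the time at which $v_j$ was recorded. Then $t_{j-1}\le t_j$ and $X_{j-1}(t_{j-1})\subseteq X_{j-1}(t_j)$. Hence $v_j\le g(X_j(t_j))-g(X_{j-1}(t_{j-1}))$, and $\sum_jv_j\le2k$.

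By (b), the total weight of the picks is at most $2k+\sum_jc_j$. Therefore
$$\sum_jW_j\le6k+\sum_jc_j,\qquad\sum_jc_j\le\sigma\sum_jT_j\le\sigma(r+2)\sum_jW_j\le\frac{\epsilon}{50}\sum_jW_j.$$
Both bounds follow. $\square$

Let $Y$ be the set of live elements in $X_L$. Let $R$ be the set of elements outside $Y$ that wait in, or are members of, a sampler of level $L$. We output $Y\cup R$ if it has at most $k$ elements. Otherwise we output any $\min\{k,|Y|\}$ elements of $Y$.

**Lemma 5** *If the live added elements have optimum at least $\gamma$, the output has $g$-value at least $(1-58\epsilon)k$, and hence $f$-value at least $(\frac12-29\epsilon)\gamma$.*

**Proof:** Since $\rho_L=\sigma$ and all gains are at most $2k$, Lemmas 2(b) and 4(c) give
$$|R|\le(56+12r)\sigma k\le\epsilon k.$$
If $|Y\cup R|>k$, we output at least $(1-\epsilon)k$ picks. At most $\epsilon k$ picks are recent, so Lemma 4(b) gives value at least $(1-2\epsilon)k$.

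Otherwise let $C$ be the union of $X_L$, $R$ and all pins. By (I1)–(I3), every live added element has gain less than $1+\epsilon$ on $C$. Some set of at most $k$ such elements has $g$-value $2k$. Applying (1) to $g$ gives $g(C)\ge(1-\epsilon)k$.

Consider a pin at level $i$. There has been no cleaning at a level at most $i-2$ since it was made. So its copy of $X_{i-2}$ is contained in $X_L$, and $U_i$ has not decreased. By Lemma 4(a) and Step 6, dropping this pin from $C$ loses at most $4\epsilon U_i$. Each level contributes to $U_i$ for at most two pins. Dropping all pins therefore loses at most $56\epsilon k$.

Now drop the ghosts level by level, from $L$ down to $1$. When level $j$ is processed, the remaining set contains $X_{j-1}\cup S_j^\circ$, so the loss is at most $c_j$. These losses total at most $\epsilon k$, and the set that remains is $Y\cup R$. $\square$

### 2.5 Update time

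Stop the execution after an arbitrary fixed number of offers. Our bounds will not depend on this number. They therefore hold for the whole execution and show that it terminates almost surely.

Let $A_j$ be the total weight ever added to $S_j$, and let $A_{\le j}=A_1+\dots+A_j$. Define the *price* of the execution as
$$P=\sum_j\rho_jA_j.$$
Since the $\rho_j$ decrease geometrically, $\sum_j\rho_jA_{\le j}\le2P$.

The total increase of $g(X_j)$ is at most $4A_{\le j}$, and hence so is its total decrease. In a cleaning at level $j$, the churn $c_j$ equals the weight that ceases to be recent plus the decrease of $g(X_j)$ in Step 1. Summed over all cleanings at level $j$, the churn is thus at most $5A_{\le j}$. Only due levels are cleaned, so
$$\sum_{\text{cleanings}}\rho_jT_j\le\frac{10P}{\sigma}.\tag{2}$$
Here and below, $j$ is the level of the cleaning and $T_j$ is evaluated just before it.

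We first show that few members of a family survive the later levels.

**Lemma 6** *Except during Steps 1–4 of a cleaning, for $a<i\le\mathrm{end}(a)$,*
$$|D_{a,i}|=O\!\left(\frac{Ku_a\rho_i}{\epsilon\sigma}\right).$$

**Proof:** Suppose $D_{a,i}$ is nonempty. Then the last cleaning at a level at most $a+1$ was at level $a$ or $a+1$, and the family did not expire in it. Let $F$, $G$ and $B$ be the sets $F_a$, $G_a$ and $X_{a+1}$ in Step 3 of that cleaning. Since then $u_a$ has not changed, and
$$D_{a,i}\subseteq F,\qquad B\subseteq X_i,\qquad g(G)-g(B)\le Ku_a.$$

For $i=a+1$, Lemma 2(b) gives $|F|\le8u_a\rho_a/\sigma=8bu_a\rho_i/\sigma$, which suffices.

Let $i\ge a+2$. That cleaning emptied $S_i$, so the current picks $Q$ of sampler $(a,i)$ were made afterwards and lie in $F$. By (I1),
$$g(B\cup Q)-g(B)\le g(G\cup Q)-g(B)\le Ku_a+|Q|.$$
By Lemma 2(a), a pick of weight $w$ in $Q$ has gain at least $\max\{w,1+\epsilon\}\ge1+\epsilon w/2$ on the union of $B$ and the earlier picks of $Q$. Hence $w(Q)\le2Ku_a/\epsilon$.

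The same argument applied to a single element shows that each waiting element was offered with gain at most $2Ku_a/\epsilon$. Now use (I2), Lemma 2(b) and $p\le u_a$. $\square$

A *forced exit* is the end of a membership in any sampler in Step 2 of a cleaning, or the removal of an element from its family in Step 3 or Step 7. The next lemma is the heart of the analysis.

**Lemma 7** *The number of forced exits is at most $P/(50r)$.*

**Proof:** We distinguish four kinds of forced exits.

*Resets.* By Lemma 2(b), level $i$ has at most $8rW_i\rho_i/\sigma$ memberships. Summing over $i>j$, a cleaning at level $j$ ends $O(r\rho_jT_j/(\sigma b))$ memberships at these levels. Every membership ended in Step 2 is at such a level. By (2), the total is $O(rP/(\sigma^2b))$.

*Expiries.* Adding a pick to both $G_a$ and $X_{a+1}$ does not increase $g(G_a)-g(X_{a+1})$. So this difference is at most the total decrease of $g(X_{a+1})$ since $G_a$ was last reset. It follows that the values $Ku_a$, summed over all expiries of $F_a$, total at most $4A_{\le a+1}$. An expiry removes at most $8u_a\rho_a/\sigma$ elements. The total over all $a$ is $O(bP/(\sigma K))=O(P/(\sigma\sqrt b))$.

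*Evictions when the window of $\mathrm{end}(a)$ has a pin.* Fix a pin at level $i$, and let $a$ range over the preceding window. Then $a+1\le i-2$. While the pin exists there is no cleaning at a level at most $i-2$, so $D_{a,a+1}$ gains no element.

An element evicted during this period has therefore been in $F_a$ since the pin was made. It has gain at least $1+\epsilon$ on the pin, so by (I2) it was in $D_{a,i}$ when the pin was made. It is evicted from $F_a$ at most once in the period.

Charge these evictions to the last cleaning at a level $j\le i-2$ that began before the pin was made. Only families with $j-r\le a\le j$ matter, because $D_{a,a+1}$ has been empty since that cleaning if $a>j$. For these families, $u_a$ is at most the mass $W_a$ just before that cleaning, by Step 3 and (I4). Thus $\sum_au_a\le T_j$. Lemma 6 and $\rho_i\le\rho_j/b^2$ bound the charge by
$$O\!\left(\frac{K\rho_jT_j}{\epsilon\sigma b^2}\right).$$
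A cleaning is charged by at most one pin for each $i\le j+r$. By (2), the total is $O(rP/(\epsilon\sigma^2\sqrt b))$.

*Evictions when that window has no pin.* Consider Step 7 of a cleaning at level $j$, and such a window with last level $q\ge j$ for which some element is evicted. For each candidate $i$ of the window, let $t_i$ denote Step 6 of the last cleaning at a level at most $i$. This cleaning exists because some $D_{a,a+1}$ in the preceding window is nonempty.

Candidate $i$ was tested and failed at time $t_i$. Otherwise the window would then have had a pin at a candidate $i'\le i$, and no later cleaning could have discarded it. Together with Lemma 4(a), this gives
$$U_{i+2}(t_{i+2})\ge U_i(t_i)+W_{i-1}(t_i)+W_i(t_i)>(1+\epsilon)U_i(t_i).$$
For the first candidate $i$ we have $U_i(t_i)\ge\sum_au_a$, where $a$ ranges over the preceding window. This follows from (I4), since these $u_a$ have not changed after $t_i$. There are $h-1$ candidates, so at the present moment
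$$W_{q-1}+W_q>\epsilon(1+\epsilon)^{h-2}\sum_au_a\ge b^2\sum_au_a.$$
By Lemma 6, the number of evictions is $O(\rho_q(W_{q-1}+W_q)/(\epsilon\sigma\sqrt b))$.

Let $A_i'$ be the weight added to level $i$ in this cleaning. For $i\in\{q-1,q\}$, the present mass $W_i$ is at most $5T_j+5A_i'$:

- if $i<j$, it is unchanged and at most $T_j$;
- if $i=j$, it is at most five times its old value plus $5A_i'$, by Lemmas 2(a) and 4(a);
- if $i>j$, it is at most $p+5A_i'$.

Hence $\rho_q(W_{q-1}+W_q)\le10\rho_jT_j+5\sum_i\rho_iA_i'$. Step 7 involves at most two windows. By (2), the total over all cleanings is $O(P/(\epsilon\sigma^2\sqrt b))$.

Since $1/\epsilon\le r$ and $1/\sigma\le100r^2$, the four bounds sum to $O(r^6P/\sqrt b)$. Finally, $r=O(\epsilon^{-1}\log(1/\epsilon))$ and $\sqrt b=\epsilon^{-7.5}$, so $r^7/\sqrt b$ tends to $0$ with $\epsilon$. $\square$

Let $m_1$ be the number of memberships created in the samplers $(a,a)$, and let $m_2$ be the number created in all other samplers.

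**Lemma 8** $\ \mathbf E[P]\le\mathbf E[m_1+m_2]\le27r\,\mathbf E[Z]$.

**Proof:** The first inequality is Lemma 2(c).

A membership in a family ends by a release, a forced exit or a deletion, or it is still current. The last two cases occur at most once per added element. By Lemmas 2(c) and 7,
$$\mathbf E[m_1]\le\mathbf E[Z]+\tfrac34\mathbf E[m_1]+\mathbf E[P]/(50r).$$
A membership in a sampler $(a,i)$ with $i>a$ ends by a release or a reset, or it lasts as long as the element stays in $F_a$. The last case occurs at most $r-1$ times per family membership. So
$$\mathbf E[m_2]\le(r-1)\mathbf E[m_1]+\tfrac34\mathbf E[m_2]+\mathbf E[P]/(50r).$$
Combining the two inequalities gives $\mathbf E[m_1+m_2]\le16r\,\mathbf E[Z]+\frac25\mathbf E[P]$. All quantities are finite because the execution was stopped, and the claim follows. $\square$

**Lemma 9** *The number of queries is at most $\epsilon^{-O(1)}\lambda\,(Z+P+m_1+m_2)$.*

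**Proof:** *Masses and churns.* Whenever a pick of level $i$ is made or becomes a ghost, we recompute $g(X_j)$ and $g(X_{j-1}\cup S_j^\circ)$ for all $j\ge i$. This takes $2(L-i+1)\le2\rho_i/\sigma$ queries, so $O(P/\sigma)$ in total. After Steps 1 and 2 of a cleaning, these values are already known.

Each cleaning removes a ghost or makes a pick cease to be recent. So there are at most $2P/\sigma$ cleanings. Step 3 costs $O(1)$ queries in each.

*Binary searches.* Place is called only when no level is due. By Lemma 4(c), at most $\min\{L,7k\}$ levels are then nonempty. Searching over these levels costs $O(\lambda+\log r)$ queries.

An element enters the queue when it is added, when it leaves a family, or when a cleaning finds it waiting. Suppose an element waits at level $a<L$. Then $S_{a+1}$ is nonempty, so $W_{a+1}\ge1$. By (I1) and Lemma 4(a), the element began to wait with gain at most $1+4W_{a+1}\le5W_{a+1}$. The last bound also holds for $a=L$.

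By Lemma 2(b), at most $10\rho_aW_{a+1}$ elements wait at level $a$. For $a=0$ this follows from $N\le\rho_0$. A cleaning at level $j$ therefore queues at most $10b\rho_jT_j$ waiting elements. By (2), there are at most $Z+m_1+100bP/\sigma$ binary searches.

*Refills and evictions.* Steps 4 and 7 consider only the elements of $D_{a,\max\{a,j-1\}}$ for $j-r\le a\le j$. By Lemma 2(b), Lemma 6 and (I4), there are at most $\epsilon^{-O(1)}\rho_jT_j$ of them. Each is tested $O(r)$ times, and once more after each release or return. There are at most $m_2$ such releases. With (2), it remains only to count returns and the scans in Place.

*Returns and scans.* Fix waiting list $M$ of a sampler of level $j$, and a level $i\le j$. Mark the moments at which $A_{\le i}$ passes a multiple of $M/4$. There are at most $4A_{\le i}/M$ marks, and the list never holds more than $M\rho_j/\sigma$ elements. Hence at most $4A_{\le i}\rho_j/\sigma$ stays on this list see $A_{\le i}$ grow by $M/4$ or more.

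Every return ends such a stay with $i=j$. Suppose the scan that follows finds gain less than $1$ at a level $i\le j$. When the element joined the list, its gain on $X_i$ was at least the offered gain. As in Lemma 2(a), $A_{\le i}$ must have grown by at least $M/4$ during the stay. So these scan steps are counted too.

Summing over all $i\le j$ and all samplers gives $O(rP/\sigma)$ queries for each value of $M$. Waiting lists are used only for gains in $[1,1/\sigma)$ or in $[\max\{1,H\},2k]$. Since $2k/H=128L\ln N$, only $O(\lambda+\log r)$ values of $M$ occur. $\square$

Lemmas 5, 8 and 9 prove Theorem 3.

## 3 Dynamic algorithm without knowledge of the optimum

For each integer power $\gamma$ of $1+\epsilon$, let $\mathcal A_\gamma$ be the structure of Theorem 3, created when it is first used. We decide which elements it receives by giving every live element an integer *label*. Elements with $f(\{e\})=0$ are ignored. Let $\delta=2^{-13}$.

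Each *scale* $j\in\mathbb Z$ stores a set $C_j$, a counter $n_j$ and a capacity $\kappa_j$, initially $\emptyset$, $0$ and $16$. Its history is divided into *rounds*, during which $\kappa_j$ is constant. Put
$$\mu_j=\frac{2^j}{4\kappa_j},\qquad\theta_j=\max\{2^j/k,\ \mu_j\}.$$
Scale $j$ *accepts* $e$ if $\Delta_f(e|C_j)<\theta_j$, and *rejects* it otherwise.

We maintain $f(C_j)\le2^j$. So scale $j$ rejects $e$ if $2^{j+1}\le f(\{e\})$, and it accepts $e$ if $2^j>kf(\{e\})$. Bisection between these two scales finds a $j$ that rejects $e$ while $j+1$ accepts it. This requires no monotonicity and costs $O(\log(2+\log k))=O(\lambda)$ queries.

---

**Label**

**Input:** An unlabeled live element $e$.

1. Find $j$ such that scale $j$ rejects $e$ and scale $j+1$ accepts it. Give $e$ the label $\ell=j+1$.
2. With probability $\mu_j/\Delta_f(e|C_j)$, add $e$ to $C_j$. If now $f(C_j)>2^j$, the scale *overflows*: empty $C_j$, and unlabel the elements whose label $j$ was given in its current round.
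3. For $i\in\{j,j+1\}$, increment $n_i$. If $n_i=\kappa_i$, unlabel the elements whose label $i$ was given in the previous round of scale $i$. In that case also empty $C_i$, multiply $\kappa_i$ by $16$ and start a new round.
4. Add $e$ to each $\mathcal A_\gamma$ with $\delta2^{\ell-1}\le\gamma\le10\cdot2^\ell/\epsilon$ that has not yet received it.

**Dynamic-Maximization**

**Input:** An update. An inserted element starts unlabeled. A deleted element loses its label, and all structures that received it are informed.

1. Call Label until every live element is labeled. If there is no labeled element, output $\emptyset$, set $\Phi=0$ and go to Step 4.
2. Let $J$ be the largest label. Let $S$ be the best output among the $\mathcal A_\gamma$ with $\delta2^{J-1}\le\gamma\le10\cdot2^J$, and let $\Phi=f(S)$.
3. If $\Phi<\delta2^J$, *flush* label $J$: unlabel all its elements and go to Step 1. Otherwise output $S$.
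4. *Restart* every scale $j$ with $2^j\ge4\Phi$ by restoring its initial state. Elements with label $j$ keep it, but no longer belong to any round.

---

**Lemma 10** *The elements with label at most $j$ always have optimum at most $10\cdot2^j$. The output at time $t$ has value at least $(\frac12-30\epsilon)OPT_t$. Label $J$ is flushed at time $t$ only if $OPT_t<4\delta2^J$.*

**Proof:** We use induction on time. The elements with label $j$ fall into three sets: those of the current round of scale $j$, those of its previous round, and those of no round.

In each of the first two sets, all elements have gain less than $\theta$ on one set of value at most $2^j$, where $k\theta\le2^j$. By (1), each of these sets has optimum at most $2\cdot2^j$. The elements of the third set were all live at the last restart of scale $j$. By induction, the optimum at that time was at most $4\Phi\le2^j$. Thus label $j$ has optimum at most $5\cdot2^j$, and summing proves the first claim.

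Suppose that $OPT_t\ge\delta2^J$ in Step 2. Choose the guess $\gamma$ with
$$(1+\epsilon)\gamma\le OPT_t<(1+\epsilon)^2\gamma.$$
It lies in the range examined in Step 2. A labeled element is missing from $\mathcal A_\gamma$ only if its label $\ell$ satisfies $10\cdot2^\ell<\epsilon\gamma$. The missing elements have optimum at most $\epsilon\gamma$, so the live elements of $\mathcal A_\gamma$ have optimum at least $\gamma$. Theorem 3 gives
$$\Phi\ge(\tfrac12-29\epsilon)\gamma\ge(\tfrac12-30\epsilon)OPT_t\ge OPT_t/4.$$
If we output $S$, then $OPT_t\ge\Phi\ge\delta2^J$, so this bound applies. If we flush, then either $OPT_t<\delta2^J$ or $OPT_t\le4\Phi<4\delta2^J$. $\square$

**Lemma 11** *The expected number of calls to Label is at most three times the number of insertions.*

**Proof:** Stop the execution after an arbitrary fixed number of calls, and let $\Pi$ be the number of calls made. Every call follows an insertion or an unlabeling. We bound the three causes of unlabeling.

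*Ends of rounds.* Consider a scale between two restarts, and let $\nu$ be its final counter. The end of a round of capacity $\kappa\le\nu$ unlabels at most $\kappa/16$ elements. This gives at most $\nu/15$ elements in total. Each call increments two counters, so ends of rounds unlabel at most $2\Pi/15$ elements overall.

For later use, the rounds of this period in which the counter is incremented have total capacity at most $18\nu$. Over all scales and periods, such rounds have total capacity at most $36\Pi$.

*Overflows.* Whenever an element is added to $C_j$, credit scale $j$ with its gain multiplied by $\kappa_j/2^j$. The expected credit per call is $\frac14$. An overflow is preceded by credit more than $\kappa_j$ since $C_j$ was last emptied. So the capacities at all overflows have expected sum at most $\mathbf E[\Pi]/4$. An overflow unlabels at most $\kappa_j$ elements, so the same bound holds for these unlabelings.

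*Flushes.* Call a time $d$ *low* for scale $j$ if $OPT_d<8\delta2^j$. The low times are fixed by the update sequence. By Lemma 10, label $j+1$ is flushed only at times that are low for $j$. Scale $j$ is restarted at the end of every such time.

Fix a round of scale $j$, with capacity $\kappa$. Let $d$ be the first low time at or after the first call that increments its counter in this round. Then $d$ is determined before any coin of the round is tossed, and the round is over by the end of time $d$. If a label $j+1$ given during the round is later flushed, then $d$ exists and the element is live at time $d$.

Each call that gives label $j+1$ to an element live at time $d$ increases $f(C_j)$ by $\mu_j$ in expectation. Between two emptyings of $C_j$, the increases due to such elements total at most $OPT_d$. Indeed, each of these elements has gain at least $2^j/k$ on its predecessors. There are fewer than $k$ of them, since otherwise $OPT_d\ge2^j$. So they form a feasible set at time $d$, and its value is at least the sum of the increases.

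If the round has $o$ overflows, the expected number of these calls is therefore at most
$$\mathbf E\!\left[(1+o)\frac{8\delta2^j}{\mu_j}\right]=32\delta\,\mathbf E[(1+o)\kappa].$$
Summing over all rounds, flushes unlabel at most $32\delta(36+\frac14)\mathbf E[\Pi]\le\mathbf E[\Pi]/6$ elements in expectation.

Since $\frac2{15}+\frac14+\frac16<\frac23$, the claim follows. $\square$

**Proof of Theorem 1:** The approximation guarantee is Lemma 10.

A call to Label makes $O(\lambda)$ queries and adds its element to $O(\epsilon^{-1}\log(1/\epsilon))$ structures. Theorem 3 allows adaptive additions, so the expected cost of all structures is at most $\epsilon^{-O(1)}\lambda$ times the expected number of calls.

Step 2 of Dynamic-Maximization makes $O(1/\epsilon)$ queries. It runs once per update and once per flush, and every flush causes a call to Label. Lemma 11 now gives $\epsilon^{-O(1)}\lambda$ expected amortized queries per update within a phase. Summing over the phases completes the proof. $\square$

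## 4 Dynamic algorithm with high probability guarantee

As in [Mon20], independent copies turn the expected bound into a bound that holds with high probability.

**Corollary 12** *Let $0<\beta<\frac12$. There is an algorithm that always maintains a $(\frac12-\epsilon)$-approximation and, on any fixed sequence of $z$ updates, with probability at least $1-\beta$ makes at most*
$$z\cdot\epsilon^{-O(1)}\cdot\log(2+\min\{k,\log n\})\cdot\log(1/\beta)$$
*queries.*

**Proof:** Run $\lceil\log_2(1/\beta)\rceil$ independent copies. Each processes the updates in order and may lag behind. Always advance a copy that has made the fewest queries, and answer the current update as soon as some copy has finished it. Every answer is correct by Theorem 1.

No copy makes more than one query beyond what the cheapest copy needs for all $z$ updates. By Markov's inequality and independence, the cheapest copy exceeds twice the bound of Theorem 1 with probability at most $\beta$. $\square$
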